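# Cross-Channel Unlabeled Sensing over a Union of Subspaces by a Single Count

Claude

*Autonomous unpublished manuscript*

**Abstract.** In cross-channel unlabeled sensing, all samples of a multi-channel signal are observed, but their assignment to channels is lost. Koka, Tsakiris, Béjar Haro and Muma proved that $MK$ samples per channel determine $M$ distinct channels up to order, provided that the pairwise sums of the signal subspaces have the $K$-restricted full rank property. This note proves their theorem with one count. The number of observed samples that agree with a candidate signal, divided by the signal length and rounded down, is the number of channels carrying that signal. The proof needs neither a channel-by-channel matching nor an induction. It also allows repeated channels and requires only $M(K-1)+1$ samples, which is optimal under the same rank hypothesis.

**Index Terms.** Unlabeled sensing, union of subspaces, unique recovery, sparsity.

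## 1. Introduction

Unlabeled sensing asks for a signal to be recovered from linear measurements whose order is unknown [1]. In the *cross-channel* variant of [2], each sample keeps its time index but may be assigned to the wrong channel. Uniqueness was proved in [2] for channels in a common subspace, and in [3, Theorem 1] for a union of subspaces. For a common real subspace, the problem is that of determining a multiset of points from its projections. In that setting the bound $M(K-1)+1$ is already known, with repetitions allowed. It is proved in [4, Theorem 4] and [5, Lemma 2.6], and [5] attributes it to Rényi [6] in the plane and to Holler, Schlüter and Wirth [7] in general.

The proofs in [2]–[5] have two stages. First, a pigeonhole argument shows that a channel of one solution occurs in any other solution. Second, these individual matches are turned into a permutation. This is done in [2], [3] by an injectivity argument that needs distinct channels. It is done in [4], [5], which contain the shortest earlier proofs known to us, by cancelling common channels in a minimal counterexample. We replace both stages by a formula that reads the multiplicity of a signal directly from the shuffled data.

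The counting device is borrowed. Counting agreements with a codeword underlies the superimposed codes of Kautz and Singleton [8]. The normalized count is a known frequency estimator for data streams: see Nelson, Nguyễn and Woodruff [9, Lemma 2 and the construction from codes that follows it]. What we observe is that, for shuffled channels, its error lies in $[0,1)$, so that rounding it down proves the whole uniqueness theorem. None of the cited results is used in our proofs.

**Main Contributions:** (i) We give a one-stage proof of [3, Theorem 1], under weaker hypotheses, in Theorem 1. (ii) We apply it to sparse signals with unknown supports in Corollary 1. (iii) We show by an example that the sample bound of Theorem 1 cannot be lowered.

**Notation:** Vectors and matrices are bold, and subsets of $\mathbb C^N$ are calligraphic. The entries of $\boldsymbol x\in\mathbb C^N$ are $x(0),\dots,x(N-1)$. The columns of $\boldsymbol X\in\mathbb C^{N\times M}$ are $\boldsymbol x_1,\dots,\boldsymbol x_M$. We write $\mathcal V+\mathcal W$ for the sum of two subspaces, $\#$ for cardinality and $\lfloor\cdot\rfloor$ for the integer part.

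## 2. Cross-Channel Unlabeled Sensing: uniqueness by counting

An $M$-channel signal of length $N$ is a matrix $\boldsymbol X\in\mathbb C^{N\times M}$ with one column per channel. We recall the two notions used in [3].

**Definition 1 (Shuffled Multi-Channel Signal [2]).** The matrix $\boldsymbol X'$ is a *shuffle* of $\boldsymbol X''$ if

$$
\boldsymbol x'_m=\sum_{n=1}^M\boldsymbol Q_{mn}\boldsymbol x''_n,\qquad m=1,\dots,M, \tag{1}
$$

for some binary diagonal matrices with $\sum_m\boldsymbol Q_{mn}=\sum_n\boldsymbol Q_{mn}=\boldsymbol I$.

For each $\ell$, the $\ell$th diagonal entries of the $\boldsymbol Q_{mn}$ form a binary $M\times M$ matrix with unit row and column sums, that is, a permutation matrix. So *a shuffle rearranges the entries within each row*.

**Definition 2 ($K$-Restricted Full Rank Property [3]).** A subspace $\mathcal E\subset\mathbb C^N$ with $\dim\mathcal E\le K\le N$ has the *$K$-RFRP* if no coordinate projection that keeps at least $K$ entries lowers its dimension.

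A projection preserves the dimension of $\mathcal E$ exactly when it annihilates no nonzero vector of $\mathcal E$. So the $K$-RFRP says that *every nonzero vector of $\mathcal E$ has at most $K-1$ zero entries*.

**Theorem 1.** *Let $\mathcal U$ be the union of a family of subspaces $\mathcal E_j\subset\mathbb C^N$, and let $K\ge1$. Assume that*

*i) $\mathcal E_i+\mathcal E_j$ has the $K$-RFRP for all $i,j$, and*

*ii) $N>M(K-1)$.*

*If $\boldsymbol X',\boldsymbol X''\in\mathbb C^{N\times M}$ have their columns in $\mathcal U$ and $\boldsymbol X'$ is a shuffle of $\boldsymbol X''$, then $\boldsymbol x'_m=\boldsymbol x''_{n_m}$ for all $m$, for some permutation $(n_1,\dots,n_M)$ of $(1,\dots,M)$.*

*Proof.* Fix $\boldsymbol z\in\mathcal U$, and call a matrix entry in row $\ell$ a *hit* if it equals $z(\ell)$. A shuffle keeps every entry in its row, so $\boldsymbol X'$ and $\boldsymbol X''$ have the same number $h$ of hits.

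In either matrix, a column equal to $\boldsymbol z$ has $N$ hits. Any other column $\boldsymbol x$ has at most $K-1$, because $\boldsymbol x-\boldsymbol z$ is a nonzero vector of some $\mathcal E_i+\mathcal E_j$. These other columns therefore have at most $M(K-1)<N$ hits in total, and so

$$
\#\{m:\boldsymbol x'_m=\boldsymbol z\}=\Big\lfloor\frac hN\Big\rfloor=\#\{m:\boldsymbol x''_m=\boldsymbol z\}. \tag{2}
$$

As $\boldsymbol z\in\mathcal U$ was arbitrary, the two matrices have the same columns with the same multiplicities. $\square$

Theorem 1 contains [3, Theorem 1] in full. That theorem concerns subspaces $\mathcal E_1,\dots,\mathcal E_M$, signals $\boldsymbol x'_m,\boldsymbol x''_m\in\mathcal E_m$ related by (1), and $K=\max_{m,n}\dim(\mathcal E_m+\mathcal E_n)$. It reaches the same conclusion from hypothesis i), the bound $N\ge MK$, and the assumption that the $\boldsymbol x'_m$ are distinct. The bound implies ii), and distinctness is not needed. If $K=0$, all signals vanish and there is nothing to prove.

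The earlier proofs are also elementary, and they use the rank hypothesis as we do, to limit the number of positions where two different signals agree. The saving lies in the rest of the argument. Identity (2) gives all multiplicities at once, so no partner is selected for any channel, and the second stage (injectivity in [2], [3], cancellation and minimality in [4], [5]) disappears. The identity also gives more than uniqueness: since $h$ can be counted in the observed shuffle, a candidate for one channel can be tested without knowing the others.

### 2.1 Sparse Signals with Unknown Supports

Theorem 1 does not limit the number of subspaces, nor does it prescribe which one contains a given channel. It therefore applies to channels $\boldsymbol x_m=\boldsymbol D\boldsymbol\beta_m$, where $\boldsymbol D\in\mathbb C^{N\times p}$ is a dictionary and each $\boldsymbol\beta_m$ is *$s$-sparse*, meaning that it has at most $s$ nonzero entries.

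**Definition 3 ($K\times K$-Restricted Full Rank Property [3]).** For $1\le K\le\min\{N,p\}$, the matrix $\boldsymbol D$ has the *$K\times K$-RFRP* if all its $K\times K$ submatrices are invertible.

**Corollary 1.** *Let $\boldsymbol D$ have the $2s\times2s$-RFRP, and let $N>M(2s-1)$. Among $M$-tuples of $s$-sparse vectors, $(\boldsymbol\beta_1,\dots,\boldsymbol\beta_M)$ is determined up to order by any shuffle of $(\boldsymbol D\boldsymbol\beta_1\ \cdots\ \boldsymbol D\boldsymbol\beta_M)$.*

*Proof.* If $\boldsymbol\gamma\ne\boldsymbol0$ is $2s$-sparse, then $\boldsymbol D\boldsymbol\gamma$ has at most $2s-1<N$ zero entries, since otherwise some $2s\times2s$ submatrix would be singular. Hence $\boldsymbol D$ is injective on $s$-sparse vectors, and the subspaces spanned by $s$ columns of $\boldsymbol D$ satisfy i) with $K=2s$. Two signals with a common shuffle are shuffles of each other, so Theorem 1 applies. $\square$

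## 3. Examples

*Reading Off Multiplicities:* Let $M=3$, $K=2$ and $N=4$, and let $\mathcal U$ be the subspace of signals $x(\ell)=a+b\ell$, which has the $2$-RFRP. Consider the signal $\boldsymbol X$ and its shuffle $\boldsymbol Y$:

$$
\boldsymbol X=\begin{pmatrix}0&0&2\\1&1&2\\2&2&2\\3&3&2\end{pmatrix},\qquad
\boldsymbol Y=\begin{pmatrix}0&2&0\\2&1&1\\2&2&2\\3&3&2\end{pmatrix}.
$$

The candidates $(0,1,2,3)^\top$, $(2,2,2,2)^\top$ and $(2,1,0,-1)^\top$ have $9$, $6$ and $3$ hits in $\boldsymbol Y$. Dividing by $4$ and rounding down gives $2$, $1$ and $0$, their multiplicities in $\boldsymbol X$. Here a channel is repeated and $N<MK$, so [3, Theorem 1] does not apply.

*Sharpness of the Sample Bound:* The following is a complex analogue of the classical planar example formed by alternate vertices of a regular polygon. Let $M,K\ge2$ and $N=M(K-1)$, so that $N\ge K$. Let $\zeta$ be a primitive $N$th root of unity. Then $\omega=\zeta^{K-1}$ is a primitive $M$th root of unity. Put

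$$
\mathcal E=\big\{(f(1),f(\zeta),\dots,f(\zeta^{N-1}))^\top:\ f\in\mathbb C[t],\ \deg f<K\big\}.
$$

A nonzero polynomial of degree less than $K$ has at most $K-1$ roots, so $\mathcal E$ has dimension $K$ and the $K$-RFRP. The polynomials $\omega^m$ and $\omega^mt^{K-1}$ give the signals

$$
x'_m(\ell)=\omega^m,\qquad x''_m(\ell)=\omega^{m+\ell},\qquad m=1,\dots,M.
$$

Every row of either matrix lists each $M$th root of unity once, so $\boldsymbol X'$ is a shuffle of $\boldsymbol X''$. However, the columns of $\boldsymbol X'$ are constant and those of $\boldsymbol X''$ are not. Thus Theorem 1 fails at $N=M(K-1)$, even for distinct channels in a single subspace. This is a worst-case statement: for a generic real subspace and large $M$, far fewer samples suffice [5, Theorem 1.1].

## 4. Conclusion

Unique recovery in cross-channel unlabeled sensing over a union of subspaces follows from one division with remainder. The number of samples agreeing with a candidate signal is unchanged by shuffling, and its integer quotient by $N$ is the multiplicity of that signal. This proves the theorem of [3] without its distinctness assumption and with the best sample bound that its rank hypothesis allows.
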